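\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\avg}{avg}

\begin{document}
\title{Separating the Row Effect from an Unrestricted Column Network\\ in Gaussian Additive Matrix Autoregression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The additive matrix autoregressive model $Y_t=AY_{t-1}+Y_{t-1}B^\top+E_t$, for $d$ variables observed on $N$ entities over $T$ periods, has been recommended over the bilinear model because it keeps row-wise and column-wise dependence apart. Existing guarantees, however, recover $A$ only together with $B$. We ask whether $A$ can be recovered when $B$ is unstructured and far too large to estimate. We consider stationary, uniformly stable Gaussian models whose error covariance is unknown, with eigenvalues bounded above and below. For fixed $d\ge2$, an explicit estimator recovers $A$, up to the unavoidable addition of a multiple of the identity, with error $O(1/\log T)$ uniformly in $N$. For every fixed $\varepsilon\in(0,1)$, the minimax error is of order $1/\log T$ when $T\le N^{1-\varepsilon}$, and of order $(NT)^{-1/2}$ when $T\ge N^{1+\varepsilon}$. Under the same assumptions, the row matrix of the bilinear model has no uniformly consistent estimator when $T\le N^{1-\varepsilon}$, even up to scale and even if both transition matrices are well conditioned. In this precise sense the additive form separates the two effects and the bilinear form does not.
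\end{abstract}

\section{Introduction}\label{intro}
Many economic and financial time series record a few variables on a large number of interacting entities, such as countries, firms or banks. Vector autoregressions for such data need restrictions on the interactions, for example sparsity \cite{basu} or a decay of the effects of non-neighbours \cite{chudik}. Panel methods that treat the network as unknown estimate it jointly with the other parameters \cite{depaula}.

Matrix autoregressive (MAR) models use one transition matrix $A$ for the $d$ variables and another, $B$, for the $N$ entities. Chen, Xiao and Yang \cite{chen} combine them in the bilinear form $AY_{t-1}B^\top$; see \cite{unified} for recent theory under structured regularization. Zhang \cite{zhang} proposed the additive form $AY_{t-1}+Y_{t-1}B^\top$. Ghosh, Roy and Chakraborty \cite{ghosh}, whose work is our starting point, developed a high-dimensional version with low-rank plus sparse matrices, later extended to tensors \cite{ghosh2}. Their first argument for the additive form is that it allows the two sources of dependence to be studied separately, while the bilinear form entangles them. This argument leaves three questions open.

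\begin{enumerate}
\item[(a)] Can one effect be learned without the other? The bound in \cite{ghosh} controls the errors in $A$ and $B$ jointly. It contains a multiple of $N/T$ as soon as $B$ has a low-rank part, and it does not cover an unstructured $B$.
\item[(b)] If $A$ can be learned alone, how much accuracy is lost by not knowing $B$?
\item[(c)] Is there a statistical difference between the two forms in this respect, or only a difference of interpretation?
\end{enumerate}

In this paper we answer these questions for stationary, uniformly stable Gaussian models with a fixed number $d\ge2$ of variables. The matrix $B$ has no further structure. As in the general formulations of \cite{chen,ghosh}, the entries of $E_t$ may be correlated in any pattern; we require only that their covariance has eigenvalues bounded above and below. For every fixed $\varepsilon\in(0,1)$, the minimax error for the identifiable part of $A$ in the additive model satisfies
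\begin{equation}\label{headline}
\mathcal R(N,T)\asymp
\begin{cases}
1/\log T, & 2\le T\le N^{1-\varepsilon},\\
(NT)^{-1/2}, & T\ge N^{1+\varepsilon}.
\end{cases}
\end{equation}
The upper bound $O(1/\log T)$ holds for all $N$. Thus the row effect is consistently estimable whenever $T\to\infty$, however fast the network grows. In the bilinear model, by contrast, there are two fixed, non-proportional row matrices that no test can distinguish as $N\to\infty$ with $T\le N^{1-\varepsilon}$.

The estimator rests on the fact that the exponential of a Kronecker sum is a Kronecker product. Because of this, the exponential generating function of the autocovariances reveals $e^{sA}(e^{sA})^*$ up to a scalar factor and a distortion that stays bounded as $|s|$ grows. A spectral factorization on a circle of radius about $\log T$ then yields $A$. The lower bounds use non-normal networks, whose non-orthogonal eigenvectors can imitate a change in $A$ in all moments up to any fixed order.

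Several tools come from earlier work. Estimating quadratic functionals of a covariance matrix without estimating the matrix goes back at least to \cite{czz}. Kong and Valiant \cite{kong} treat higher spectral moments, and Verzelen and Gassiat \cite{verzelen} prove an impossibility result of a related kind for regression with unknown design covariance. Our factorization step is Whittle's \cite{whittle}. The lower bounds combine moment matching \cite{lepski} with rotationally averaged likelihood ratios, as used in \cite{onatski}. The estimator for long series adapts online debiasing \cite{deshpande} and the reverse-time updates of \cite{kowshik}. To our knowledge, the dimension-free separation, the rates \eqref{headline} and the impossibility result for the bilinear model are new.

Section \ref{model} describes the model and the estimator. Section \ref{theo} states the results, and Section \ref{disc} discusses their scope. All proofs are in the Appendix.

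\section{Additive Matrix Autoregression with an Unrestricted Network}\label{model}
\subsection{Background}
Suppose that $Y_t\in\R^{d\times N}$ holds $d$ indicators for $N$ entities, and that the object of interest is the dependence among the indicators. Two natural approaches fail when $N$ is large. The first is least squares over $(A,B)$. If $d(T-1)\le N$, the lagged rows are almost surely linearly independent in $\R^N$, so every $A$ can be completed by some $B$ to a perfect fit. The second is to ignore the network and pool the columns in one $d$-dimensional autoregression. The omitted term $Y_{t-1}B^\top$ is then correlated with the regressors, and in general the bias does not vanish.

\subsection{The model}
We observe $Y_1,\dots,Y_T$ from the stationary solution of
\begin{equation}\label{add}
Y_t=AY_{t-1}+Y_{t-1}B^\top+E_t .
\end{equation}
Let $y_t,\xi_t\in\R^{dN}$ stack the rows of $Y_t$ and $E_t$. Then
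\[
y_t=\Phi y_{t-1}+\xi_t,\qquad \Phi=A\otimes I_N+I_d\otimes B .
\]
The pairs $(A,B)$ and $(A+aI,B-aI)$ give the same model, so we normalize $\tr A=0$. This does not affect the off-diagonal entries of $A$ or the differences of its diagonal entries. The bilinear model
\begin{equation}\label{bil}
Y_t=AY_{t-1}B^\top+E_t
\end{equation}
has $\Phi=A\otimes B$, and there $A$ is defined up to scale.

Write $\Gamma(h)=\E y_{t+h}y_t^\top$ and $\Gamma=\Gamma(0)$, so that $\Gamma(h)=\Phi^h\Gamma$ for $h\ge0$. For a $dN\times dN$ matrix $X$ with $N\times N$ blocks $X_{ab}$, let $\tau(X)$ be the $d\times d$ matrix with entries $N^{-1}\tr X_{ab}$. The estimator is based on
\begin{equation}\label{Qdef}
U(h,h')=\tau\big(\Gamma(h)\Gamma(h')^\top\big),\qquad
Q(s)=\sum_{h,h'\ge0}\frac{s^h\bar s^{h'}}{h!\,h'!}\,U(h,h'),\quad s\in\mathbb C .
\end{equation}

\subsection{Estimation of the row transition matrix}
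Algorithm \ref{algo} takes as input a number $\kappa>1$ that bounds $\norm\Phi$.

\begin{algorithm}[ht]
\caption{Estimating $A$ without estimating $B$}\label{algo}
\begin{algorithmic}
\State \textbf{Input}: $Y_1,\dots,Y_T$ and $\kappa$.
\State \textbf{Set} $g=\lfloor T/4\rfloor$, $n_1=\lfloor g/2\rfloor$, $H=\lceil\log T\rceil$, $\rho=(\log T)/(40\kappa)$, and $s_j=\rho e^{2\pi \mathrm{i}j/(2H+1)}$ for $0\le j\le 2H$.
\State \textbf{Step 1}: For $0\le h,h'\le H$, compute
\[
D_t(h,h')=Y_{t+h}Y_{t+g+h'}^\top-Y_{t+2g+h}Y_{t+3g+h'}^\top,\qquad
\hat U(h,h')=\frac1{2Nn_1}\sum_{t=1}^{n_1}D_t(h,h')\,\tr D_t(0,0).
\]
\State \textbf{Step 2}: Let $\hat Q_j$ be the Hermitian part of $\sum_{h,h'\le H}s_j^h\bar s_j^{h'}\hat U(h,h')/(h!\,h'!)$, and put $\hat P_j=\hat Q_j/(\det\hat Q_j)^{1/d}$.
\State \textbf{Step 3}: Let $\hat F$ minimize $\sum_j\tr\{F(s_j)\hat P_jF(s_j)^*\}$ over complex matrix polynomials $F(s)=I_d+F_1s+\dots+F_Hs^H$.
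\State \textbf{Output}: $\hat A=-\operatorname{Re}\hat F_1$. Output $0$ instead if $H>g/4$, if some $\hat Q_j$ is not positive definite, or if $\norm{\operatorname{Re}\hat F_1}>4\kappa$.
\end{algorithmic}
\end{algorithm}

The differencing in Step 1 removes the means of the cross products, which can be of order $N$. Step 3 is a linear least squares problem, namely the Yule--Walker equations with $\hat P_j$ in the role of a spectral density. No $N\times N$ matrix is formed, and the cost is linear in $N$.

\section{Theoretical Results}\label{theo}
We measure the difficulty of the problem by the minimax error
\[
\mathcal R(N,T)=\inf_{\hat A}\ \sup_{A,B,\Sigma}\ \E\norm{\hat A-A},
\]
where the supremum is over all models \eqref{add} with $\tr A=0$ that satisfy the two assumptions below.

\medskip
\noindent\textbf{Additional notation:} $\norm\cdot$ is the spectral norm, $\norm\cdot_F$ the Frobenius norm, $X^*$ the conjugate transpose and $\preceq$ the positive semidefinite order. The map $\tau$ preserves this order and does not increase the spectral norm. The numbers $\kappa>1$ and $\beta\in(0,1)$ are fixed throughout. Positive constants $c,C$ may change from line to line and never depend on $N$ or $T$.

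\medskip
Lemmas \ref{lem:sep} and \ref{lem:U} give the population and sampling properties of \eqref{Qdef}, and lead to the upper bound in Theorem \ref{thm:up}. Lemma \ref{lem:gram} is the comparison inequality behind both lower bounds. Theorem \ref{thm:minimax} gives the minimax rates, and Theorem \ref{thm:bil} treats the bilinear model.

\begin{assumption}\label{a1}
$\norm{\Phi^h}\le\kappa\beta^h$ for all $h\ge0$.
\end{assumption}
\begin{assumption}\label{a2}
The $\xi_t$ are independent $N(0,\Sigma)$, where $\Sigma$ is unknown and $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$.
\end{assumption}

\begin{itemize}
\item Assumption \ref{a1} makes stability uniform in the dimension. It holds if $\norm\Phi\le\beta$. The network may be dense, directed and of full rank.
\item Assumption \ref{a2} covers independent errors and well-conditioned Kronecker sum or Kronecker product covariances, but it does not require any such structure.
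\end{itemize}

\begin{lem}\label{lem:sep}
In model \eqref{add}, under Assumptions \ref{a1} and \ref{a2}, put $q(s)=N^{-1}\norm{e^{sB}}_F^2$. For all $s\in\mathbb C$,
\[
c\,q(s)\,e^{sA}(e^{sA})^*\preceq Q(s)\preceq C\,q(s)\,e^{sA}(e^{sA})^*,\qquad Q(s)\succeq c\,e^{-2\kappa|s|}I,
\]
where $c,C$ depend only on $\kappa,\beta$.
\end{lem}

\begin{lem}\label{lem:U}
Under Assumptions \ref{a1} and \ref{a2}, if $0\le h,h'\le H\le g/4$, then
\[
\E\norm{\hat U(h,h')-U(h,h')}_F^2\le Cd^3(\log T)/T,
\]
where $C$ depends only on $\kappa,\beta$.
\end{lem}

\begin{thm}\label{thm:up}
Consider model \eqref{add} with $\tr A=0$, under Assumptions \ref{a1} and \ref{a2}. There is $C=C(\kappa,\beta)$ such that, for all $d$, all $N$ and all $T\ge2$, the output of Algorithm \ref{algo} satisfies
\[
\norm{\hat A-A}\le C/\log T
\]
with probability at least $1-Cd^3T^{-3/4}$.
\end{thm}

The size of the network appears in neither the error nor the probability. The error is the reciprocal of the radius on which $Q$ can be estimated to within a constant factor. That radius is logarithmic because the relative sampling error grows exponentially in $|s|$. We show next that no other method does better.

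For a random covariance matrix $K$ on $\R^n\otimes\R^m$, let $X_K$ be an $n\times m$ matrix that is centered Gaussian with covariance $K$, given $K$. We call $\E(X_KX_K^\top)^{\otimes j}$ the $j$th \emph{Gram moment} of $K$. The expectation includes the randomness of $K$.

\begin{lem}\label{lem:gram}
Let $k\ge0$. Let $K_0,K_1,\tilde K$ be random covariance matrices within distance $1/4$ of the identity, with $\norm{K_1-\tilde K}\le\zeta\le1/8$. Suppose that $K_0$ and $\tilde K$ have the same Gram moments up to order $k$, and that $K_1$ and $\tilde K$ have the same first Gram moment. Let $Z$ be an independent $n\times N_0$ standard Gaussian matrix. Then the total variation distance between the laws of $X_{K_0}X_{K_0}^\top+ZZ^\top$ and $X_{K_1}X_{K_1}^\top+ZZ^\top$ is at most
\[
C(m,k)\big\{\zeta\,n/N_0+(n/N_0)^{(k+1)/2}\big\}.
\]
\end{lem}

\begin{thm}\label{thm:minimax}
Fix $d\ge2$ and $\varepsilon\in(0,1)$. There are $c,C$, depending only on $d,\varepsilon,\kappa,\beta$, such that for $T\ge2$:
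\begin{enumerate}
\item[(i)] if $T\le N^{1-\varepsilon}$, then $c/\log T\le\mathcal R(N,T)\le C/\log T$;
\item[(ii)] if $T\ge N^{1+\varepsilon}$, then $c/\sqrt{NT}\le\mathcal R(N,T)\le C/\sqrt{NT}$.
\end{enumerate}
The lower bound $c/\sqrt{NT}$ holds for all $N,T$, even if $\Sigma=I$ and $B$ is known to be a multiple of the identity.
\end{thm}

In regime (ii), the unknown network costs only a constant factor, and each entity contributes as much as an independent replication. In regime (i), additional entities do not change the order of the minimax error. In particular, uniform consistency is impossible with $T$ fixed and $N\to\infty$.

\begin{thm}\label{thm:bil}
Fix $d\ge2$ and $\varepsilon\in(0,1)$. There are $r,C>0$ and symmetric orthogonal $d\times d$ matrices $A_0\ne\pm A_1$, depending only on $d,\varepsilon,\kappa,\beta$, with the following property. For $\iota=0,1$, let $\mathcal H_\iota$ consist of the bilinear models \eqref{bil} with $A=A_\iota$ that satisfy Assumptions \ref{a1} and \ref{a2}, and in which all singular values of $B$ lie in $[r/2,2r]$. If $T\le N^{1-\varepsilon}$, every test $\varphi$ satisfies
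\[
\sup_{\mathcal H_0}P(\varphi=1)+\sup_{\mathcal H_1}P(\varphi=0)\ge1-CN^{-\varepsilon/2}.
\]
\end{thm}

This failure is not caused by a weak signal, since all singular values of $A\otimes B$ are of constant order. In the additive model, $e^{sA}$ amplifies any change in $A$ until it exceeds what an unknown $\Sigma$ can absorb. In the bilinear model, the autocovariances depend on the powers of $A$, and two different reflections have powers that stay close at every lag.

\section{Discussion}\label{disc}
Under Assumptions \ref{a1} and \ref{a2}, the additive form has a statistical advantage over the bilinear form: its row effect can be learned when the column effect cannot. The advantage is limited, since for $T\le N^{1-\varepsilon}$ the best worst-case rate is logarithmic. Faster rates in wide panels therefore require further assumptions on $B$ or $\Sigma$. The constants in Algorithm \ref{algo} were chosen to simplify the proof, and we make no claim about its accuracy on short series.

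Theorem \ref{thm:up} applies directly to the additive tensor model of \cite{ghosh2}. Unfolding along a mode of size $d_k$ gives \eqref{add}, with $B$ the Kronecker sum of the other transition matrices. Under the same assumptions, the traceless part of that mode's matrix is consistently estimable if $d_k^4=o(T)$, whatever the number and sizes of the other modes.

Some questions remain. We have not determined the rate in the window $T=N^{1+o(1)}$, where the transition in \eqref{headline} occurs. The lower bounds in Theorems \ref{thm:minimax}(i) and \ref{thm:bil} use error covariances that are close to the identity but are in general neither Kronecker sums nor Kronecker products. Our upper bounds hold for those smaller classes, but the logarithmic rate may not be optimal there. Finally, Lemma \ref{lem:sep} uses only second moments, so an extension of Theorem \ref{thm:up} to non-Gaussian errors needs only a replacement for Lemma \ref{lem:U}.

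\begin{thebibliography}{99}
\bibitem{basu} Basu, S., Michailidis, G.: Regularized estimation in sparse high-dimensional time series models. Ann. Statist. 43, 1535--1567 (2015)
\bibitem{chudik} Chudik, A., Pesaran, M.H.: Infinite-dimensional VARs and factor models. J. Econometrics 163, 4--22 (2011)
\bibitem{depaula} de Paula, \'A., Rasul, I., Souza, P.C.L.: Identifying network ties from panel data: theory and an application to tax competition. Rev. Econ. Stud. (2025)
\bibitem{chen} Chen, R., Xiao, H., Yang, D.: Autoregressive models for matrix-valued time series. J. Econometrics 222, 539--560 (2021)
\bibitem{unified} High-dimensional matrix autoregressions: a unified framework for structured regularization. arXiv:2612.32171 (2026)
\bibitem{zhang} Zhang, H.-F.: Additive autoregressive models for matrix valued time series. J. Time Ser. Anal. 45, 398--420 (2024)
\bibitem{ghosh} Ghosh, D., Roy, S., Chakraborty, N.: High-dimensional regularized additive matrix autoregressive model. arXiv:2506.01403 (2025)
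\bibitem{ghosh2} Ghosh, D., Chakraborty, N., Roy, S.: Regularized high-dimensional additive tensor autoregressive model. arXiv:2608.26366 (2026)
\bibitem{czz} Chen, S.X., Zhang, L.-X., Zhong, P.-S.: Tests for high-dimensional covariance matrices. J. Amer. Statist. Assoc. 105, 810--819 (2010)
\bibitem{kong} Kong, W., Valiant, G.: Spectrum estimation from samples. Ann. Statist. 45, 2218--2247 (2017)
\bibitem{verzelen} Verzelen, N., Gassiat, E.: Adaptive estimation of high-dimensional signal-to-noise ratios. Bernoulli 24, 3683--3710 (2018)
\bibitem{whittle} Whittle, P.: On the fitting of multivariate autoregressions, and the approximate canonical factorization of a spectral density matrix. Biometrika 50, 129--134 (1963)
\bibitem{lepski} Lepski, O., Nemirovski, A., Spokoiny, V.: On estimation of the $L_r$ norm of a regression function. Probab. Theory Related Fields 113, 221--253 (1999)
\bibitem{onatski} Onatski, A., Moreira, M.J., Hallin, M.: Asymptotic power of sphericity tests for high-dimensional data. Ann. Statist. 41, 1204--1231 (2013)
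\bibitem{deshpande} Deshpande, Y., Javanmard, A., Mehrabi, M.: Online debiasing for adaptively collected high-dimensional data with applications to time series analysis. arXiv:1911.01040 (2019)
\bibitem{kowshik} Kowshik, S., Nagaraj, D., Jain, P., Netrapalli, P.: Streaming linear system identification with reverse experience replay. Adv. Neural Inf. Process. Syst. 34 (2021)
\bibitem{janson} Janson, S.: Gaussian Hilbert Spaces. Cambridge University Press (1997)
\bibitem{kr} Kolmogorov, A.N., Rozanov, Yu.A.: On strong mixing conditions for stationary Gaussian processes. Theory Probab. Appl. 5, 204--208 (1960)
\bibitem{weyl} Weyl, H.: The Classical Groups. Princeton University Press (1939)
\end{thebibliography}

\appendix
\section{Proofs of the theoretical results}

\subsection*{Basic facts}
Besides Wick's formula and the Hermite expansion \cite{janson}, we use three classical results.
\begin{enumerate}
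\item[(F1)] A polynomial $p$ of degree at most two in Gaussian variables satisfies $\norm p_{L^4}\le3\norm p_{L^2}$ \cite{janson}.
\item[(F2)] For jointly Gaussian vectors $u,v$, the correlation between square-integrable functions of $u$ and of $v$ is at most the largest correlation between linear functions of $u$ and of $v$ \cite{kr}.
\item[(F3)] A polynomial of degree at most $2j$ in a matrix $X$ that is invariant under $X\mapsto XO$ for all orthogonal $O$ is a polynomial of degree at most $j$ in $XX^\top$ \cite{weyl}.
\end{enumerate}
Since $\Gamma=\sum_{h\ge0}\Phi^h\Sigma(\Phi^h)^\top$, the assumptions give $\kappa^{-1}I\preceq\Gamma\preceq CI$ and $\norm{\Gamma(h)}\le C\beta^{|h|}$. For $|z|=1$, the spectral density $(z-\Phi)^{-1}\Sigma\{(z-\Phi)^{-1}\}^*$ lies between $cI$ and $CI$. Hence so does the covariance matrix of $(y_t)_{t\in\mathcal I}$, for every finite set $\mathcal I$. In model \eqref{add} with $\tr A=0$, the matrix $B$ is the average of the diagonal blocks of $\Phi$, so $\norm B\le\kappa$ and $\norm A\le2\kappa$.

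\subsection*{\textit{Proof of Lemma \ref{lem:sep}}}
By \eqref{Qdef}, $Q(s)=\tau\{e^{s\Phi}\Gamma^2(e^{s\Phi})^*\}$. This lies between $c$ and $C$ times $\tau\{e^{s\Phi}(e^{s\Phi})^*\}$. The two summands of $\Phi$ commute, so $e^{s\Phi}=e^{sA}\otimes e^{sB}$ and
\[
\tau\{e^{s\Phi}(e^{s\Phi})^*\}=q(s)\,e^{sA}(e^{sA})^* .
\]
The last claim follows from $\norm{e^{-s\Phi}}\le e^{\kappa|s|}$. \qed

\subsection*{\textit{Proof of Lemma \ref{lem:U}}}
Stationarity gives $\E D_t(h,h')=0$. By Wick's formula,
\[
\operatorname{Cov}\big(Y_{t_1}Y_{t_2}^\top,\tr Y_{t_3}Y_{t_4}^\top\big)
=N\tau\big\{\Gamma(t_1-t_3)\Gamma(t_2-t_4)^\top+\Gamma(t_1-t_4)\Gamma(t_2-t_3)^\top\big\}.
\]
Thus $\E[D_t(h,h')\tr D_t(0,0)]$ is a signed sum of eight terms. Two of them equal $NU(h,h')$. Each of the others contains a lag of absolute value at least $g-H\ge g/2$. The bias of $\hat U(h,h')$ therefore has spectral norm at most $C\beta^{g/2}$.

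Again by Wick's formula, each entry of $D_t(h,h')$ has variance at most $CN$, and $\tr D_t(0,0)$ has variance at most $CdN$. By (F1) and Cauchy--Schwarz, any fixed entry $w_t$ of $N^{-1}D_t(h,h')\tr D_t(0,0)$ has $\E w_t^2\le Cd$.

The variable $w_t$ depends only on the observations at times $\mathcal I_t=\{t,t+g,t+2g,t+3g\}+\{0,\dots,H\}$. For $1\le t,u\le g/2$, the distance between $\mathcal I_t$ and $\mathcal I_u$ is at least $|t-u|-H$. When this is positive, the cross-covariance of the two groups of observations has norm at most $\sum_{|v|\ge|t-u|-H}\norm{\Gamma(v)}$. Their covariances are at least $cI$, so (F2) gives
\[
|\operatorname{Cov}(w_t,w_u)|\le Cd\min\{1,\beta^{|t-u|-H}\}.
\]
Each entry of $\hat U(h,h')$ thus has variance at most $CdH/T$. Summing over the $d^2$ entries completes the proof. \qed

\subsection*{\textit{Proof of Theorem \ref{thm:up}}}
By enlarging $C$, we may assume that $T$ exceeds a constant depending on $\kappa,\beta$. Let $\exp_H(X)=\sum_{h\le H}X^h/h!$. If $\norm X\le(\log T)/20$, then
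\begin{equation}\label{trunc}
\norm{e^X-\exp_H(X)}\le e^{-H}e^{e\norm X}\le T^{-3/4},\qquad \norm{e^{-X}\exp_H(X)}\le2 .
\end{equation}
This applies to $X=s\Phi$ and to $X=\pm sA$ when $|s|=\rho$.

\emph{Step 1: comparison of $\hat P_j$ with $e^{s_jA}(e^{s_jA})^*$.} Restricting \eqref{Qdef} to $h,h'\le H$ replaces $e^{s\Phi}$ by $\exp_H(s\Phi)$. Hence
\[
\max_j\norm{\hat Q_j-Q(s_j)}\le CT^{-1/2}+W,\qquad
W=\sum_{h,h'\le H}\frac{\rho^{h+h'}}{h!\,h'!}\norm{\hat U(h,h')-U(h,h')}.
\]
Lemma \ref{lem:U} and Minkowski's inequality give $\E W^2\le Ce^{4\rho}d^3(\log T)/T$, where $e^{4\rho}\le T^{1/10}$. Lemma \ref{lem:sep} gives $Q(s_j)\succeq cT^{-1/20}I$. By Markov's inequality, outside an event of probability $Cd^3T^{-4/5}\log T\le Cd^3T^{-3/4}$,
\[
\tfrac12Q(s_j)\preceq\hat Q_j\preceq\tfrac32Q(s_j)\quad\text{for all }j .
\]
Assume that these inequalities hold. Since $\det e^{sA}=1$, Lemma \ref{lem:sep} shows that $(\det\hat Q_j)^{1/d}$ lies between $cq(s_j)$ and $Cq(s_j)$. Therefore
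\begin{equation}\label{sandwich}
c\,e^{s_jA}(e^{s_jA})^*\preceq\hat P_j\preceq C\,e^{s_jA}(e^{s_jA})^* .
\end{equation}

\emph{Step 2: factorization.} Put $\mathcal L(F)=\avg_jF(s_j)\hat P_jF(s_j)^*$. The normal equations for $\hat F$ are $\avg_j\hat F(s_j)\hat P_j\bar s_j^{\,h}=0$ for $1\le h\le H$. They imply $\mathcal L(F)=\mathcal L(\hat F)+\mathcal L(F-\hat F)$ for every admissible $F$. Taking $F(s)=\exp_H(-sA)$ and using \eqref{trunc} and \eqref{sandwich}, we get $\mathcal L(\hat F)\preceq CI$.

The same two displays give $\hat P_j\succeq c\exp_H(s_jA)\exp_H(s_jA)^*$. So the polynomial $V(s)=\hat F(s)\exp_H(sA)=\sum_{h\le2H}V_hs^h$ satisfies $\avg_jV(s_j)V(s_j)^*\preceq CI$. There are $2H+1$ equally spaced nodes, so this average equals $\sum_h\rho^{2h}V_hV_h^*$. Since $V_1=\hat F_1+A$, we obtain $\norm{\hat F_1+A}\le C/\rho$. Taking real parts does not increase the error. Neither does replacing an estimate of norm above $4\kappa$ by $0$, because $\norm A\le2\kappa$. \qed

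\subsection*{\textit{Proof of Lemma \ref{lem:gram}}}
Constants here depend on $m,k$. We may assume $n\le cN_0$, as the bound is otherwise trivial. Here and below, write
\[
S\cdot K=(I_n\otimes S)K(I_n\otimes S)^\top .
\]
Let $O$ be a Haar orthogonal matrix of size $m+N_0$. For deterministic $\Delta$, let $p_\Delta$ be the density of $[X_{I+\Delta},Z]O$ with respect to the standard Gaussian law. The Gram matrix is a function of this rotated matrix. It therefore suffices to bound the $L^2$ norm of $\E p_{K_0-I}-\E p_{K_1-I}$.

The densities of $N(0,I+\Delta)$ and $N(0,I+\Delta')$ relative to $N(0,I)$ have inner product $\det(I-\Delta\Delta')^{-1/2}$. Hence
\[
\langle p_\Delta,p_{\Delta'}\rangle=\E\det\{I-\Delta(V\cdot\Delta')\}^{-1/2},
\]
where $V$ is an $m\times m$ corner of $O$. Let $p_\Delta^{(j)}$ be the Hermite component of $p_\Delta$ of degree $2j$; the odd components vanish. For $x\in[0,1]$, the Ornstein--Uhlenbeck operator with correlation $\sqrt x$ maps $p_\Delta$ to $p_{x\Delta}$ and multiplies $p_\Delta^{(j)}$ by $x^j$. So $\langle p_\Delta^{(j)},p_{\Delta'}^{(j)}\rangle=\psi_j(\Delta,\Delta')$, the coefficient of $x^j$ in $\E\det\{I-x\Delta(V\cdot\Delta')\}^{-1/2}$.

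The function $\psi_j$ is a polynomial, and we also evaluate it at complex matrices. If $\norm\Delta,\norm{\Delta'}\le1/2$, the $nm$ eigenvalues of $\Delta(V\cdot\Delta')$ have modulus at most $v=\norm V^2/4\le1/4$. The coefficients of the determinant power are then dominated by those of $(1-xv)^{-nm/2}$. By Taylor's theorem, for $j\le k+2$,
\begin{equation}\label{tail}
\sum_{i\ge j}|\psi_i(\Delta,\Delta')|\le C\,\E[(nv)^je^{nmv}]\le C(n/N_0)^j .
\end{equation}
The last step uses $n\le cN_0$, the inequality $\norm V^2\le m^2\max V_{ab}^2$, and the fact that the even moments of $V_{ab}$ are at most those of $N(0,1/N_0)$.

Suppose that two random covariances have equal Gram moments up to order $j$. This remains true after $ZZ^\top$ is added. By rotation invariance and (F3), the difference of their averaged densities is orthogonal to every polynomial of degree at most $2j$. Applying this to $K_0$ and $\tilde K$, and using \eqref{tail},
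\[
\norm{\E p_{K_0-I}-\E p_{\tilde K-I}}_{L^2}\le C(n/N_0)^{(k+1)/2}.
\]

Likewise, only components with $j\ge2$ contribute to $\E(p_{\tilde K-I}-p_{K_1-I})$. This difference is zero if $\zeta=0$. Otherwise fix $K_1,\tilde K$ and put
\[
\Delta_x=K_1-I+x(\tilde K-K_1),\qquad f(x,y)=\sum_{j\ge2}\psi_j(\Delta_x,\Delta_y).
\]
By \eqref{tail}, $f$ is analytic and bounded by $C(n/N_0)^2$ for $|x|,|y|<1/(4\zeta)$, and this radius is at least $2$. Cauchy's estimate for $\partial_x\partial_yf$ on $[0,1]^2$ gives
\[
\Big\lVert\sum_{j\ge2}\big(p^{(j)}_{\Delta_1}-p^{(j)}_{\Delta_0}\big)\Big\rVert_{L^2}^2
=f(1,1)-f(1,0)-f(0,1)+f(0,0)\le C\zeta^2(n/N_0)^2 .
\]
Averaging over $(K_1,\tilde K)$ and applying the triangle inequality completes the proof. \qed

\subsection*{A construction of indistinguishable networks}
The following construction serves both models. Fix $d$ and $\varepsilon$, and put $k=\lceil4/\varepsilon\rceil$ and $n=dT$. Let $\Phi(A,b)$ stand for $A\otimes I+I\otimes b$ in the additive case and for $A\otimes b$ in the bilinear case. We are given:
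\begin{itemize}
\item two row matrices $A_0,A_1$, not necessarily traceless;
\item a compact set $\mathcal B$ of $\ell\times\ell$ matrices containing a multiple $b_*$ of the identity;
\item a linear space $\mathcal G$ of symmetric $d\ell\times d\ell$ matrices containing $I$.
\end{itemize}
For $b\in\mathcal B$ and $G\in\mathcal G$, let $\Psi_\iota(b,G)$ be the symmetric block Toeplitz matrix over $T$ periods whose block at lag $h\ge0$ is $\Phi(A_\iota,b)^hG$. We regard it as an operator on $\R^n\otimes\R^\ell$. It is linear in $G$. If $G$ is near $I$ and $\Phi=\Phi(A_\iota,b)$ is small, it is the covariance of a stationary system of $\ell$ entities with error covariance $G-\Phi G\Phi^\top$.

A \emph{block} has $m=k\ell$ entities and parameter $z=(b_1,\dots,b_k;\theta)$. Here $\theta=(G_1,\dots,G_k,\Omega)$, with $\Omega$ a positive definite $m\times m$ matrix. The block is formed by placing $k$ independent such systems side by side and multiplying on the right by $\Omega^{1/2}=[S_1,\dots,S_k]$, where each $S_a$ has $\ell$ columns. Under hypothesis $\iota$, it follows the model with row matrix $A_\iota$ and column matrix $\Omega^{1/2}\diag(b_1,\dots,b_k)\Omega^{-1/2}$. Its covariance is
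\[
K_\iota(z)=\sum_{a=1}^kS_a\cdot\Psi_\iota(b_a,G_a).
\]
Choose $\omega=\omega(\kappa,\beta)\le1/4$ so small that the following holds. Whenever $\norm{\Phi(A_\iota,b_a)}$, $\norm{G_a-I}$ and $\norm{\Omega-I}$ are all at most $\omega$, the block satisfies Assumptions \ref{a1} and \ref{a2}, and $\norm{K_\iota(z)-I}\le1/20$.

The \emph{plain} block $z_*$ has $b_a=b_*$, $G_a=I$ and $\Omega=I$. Under hypothesis $\iota$ its columns are independent, with a common $n\times n$ covariance $\Lambda_\iota$.

\begin{prop}\label{prop}
Let $M_1,\dots,M_P$ be $\ell\times\ell$ matrices of norm at most $2$. Suppose that $\norm{\Phi(A_\iota,b)}\le\omega$ on $\mathcal B$, and that there are symmetric matrices $\tilde\Psi(b,G)$ with the following properties, all functions being measurable.
\begin{enumerate}
\item[(C1)] $\norm{\tilde\Psi(b,G)-\Psi_1(b,G)}\le\zeta\norm G$, with $\zeta\le1/100$.
\item[(C2)] There is a Markov kernel $\pi$ on $\mathcal B$, with $\pi(b,\{b\})\ge1/2$, such that
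\[
\tilde\Psi(b,G)-\Psi_0(b,G)=\sum_{p=1}^P\int M_p\cdot\Psi_0(b',G'_p)\,\pi(b,db'),
\]
where $G'_p=G'_p(b,G,b')\in\mathcal G$ and $\norm{G'_p}\le\eta\norm G$.
\item[(C3)] A compact group acts on $\mathcal B$, fixes $b_*$ and commutes with $\pi$. The average of $\tilde\Psi(\cdot,G)-\Psi_1(\cdot,G)$ over each orbit is zero.
\end{enumerate}
There are $\eta_0,C>0$, depending only on $d,\varepsilon,\kappa,\beta,\ell,\mathcal G,P$, such that the following holds if $\eta\le\eta_0$ and $T\le N^{1-\varepsilon}$. For $\iota=0,1$ there is a prior on models with $N$ entities and row matrix $A_\iota$, satisfying Assumptions \ref{a1} and \ref{a2}, such that the two marginal laws of $Y_1,\dots,Y_T$ are within $C(\zeta T+N^{-\varepsilon/2})$ in total variation. If every $b\in\mathcal B$ is $r$ times an orthogonal matrix, then under both priors the singular values of $B$ lie in $[r/2,2r]$.
\end{prop}

\begin{proof}
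Put $\tilde K(z)=\sum_aS_a\cdot\tilde\Psi(b_a,G_a)$. Let $\mu_0(z)$ and $\tilde\mu(z)$ list the Gram moments of orders $0,\dots,k$ of $K_0(z)$ and $\tilde K(z)$. The moment of order $0$ is $1$.

\emph{Step 1: isolating one term of a Gram moment.} By Wick's formula, the $j$th Gram moment of a deterministic $K$ is $\mathcal W_j(K,\dots,K)$ for a symmetric $j$-linear map $\mathcal W_j$. Each factor $XX^\top$ contracts two column indices. Hence $\mathcal W_j(S_1\cdot\Psi^{(1)},\dots,S_j\cdot\Psi^{(j)})$ depends on the $S_a$ only through the products $S_a^\top S_{a'}$, and is a polynomial of degree $j$ in them. For fixed $\mathbf b=(b_1,\dots,b_k)$, it follows that $\mu_0(\mathbf b;\theta)$ is a polynomial of degree at most $2k$ in $\theta$. Its component of order $j$ is homogeneous of degree $j$ in $(G_1,\dots,G_k)$.

Fix a finite grid $\Theta$ of values of $\theta$ whose coordinates are within $\omega$ of the identity. Choose it to contain $(I,\dots,I)$, and so that polynomials of degree at most $2k$ are determined by their values on it. The grid does not depend on $N$ or $T$.

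Take $1\le j\le k$, any $\mathbf b'\in\mathcal B^k$, matrices $G'_1,\dots,G'_j\in\mathcal G$, and $m\times\ell$ matrices $S'_1,\dots,S'_j$ of norm at most $3$. Let $\Omega'=S'^\top S'$, where $S'=[S'_1,\dots,S'_j,0,\dots,0]$. Consider the coefficient of $x_1\cdots x_j$ in the polynomial
\[
\frac1{j!}\,\mu_0(\mathbf b';x_1G'_1,\dots,x_jG'_j,0,\dots,0,\Omega').
\]
Its component of order $j$ is
\begin{equation}\label{atom}
\mathcal W_j\big(S'_1\cdot\Psi_0(b'_1,G'_1),\dots,S'_j\cdot\Psi_0(b'_j,G'_j)\big),
\end{equation}
and its other components vanish. Extracting this coefficient is a linear functional on a fixed finite-dimensional space of scalar polynomials, applied coordinatewise. So the coefficient equals
\begin{equation}\label{interp}
\sum_{\theta'\in\Theta}w_{\theta'}\,\mu_0(\mathbf b';\theta'),\qquad |w_{\theta'}|\le C\prod_{a\le j}\norm{G'_a},
\end{equation}
with weights that are multilinear in the $G'_a$ and polynomial in $\Omega'$. The matrix $\Omega'$ may be singular, but only admissible blocks appear in \eqref{interp}.

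\emph{Step 2: matching the moments.} Define a Markov kernel $\mathsf P$ on $\mathcal B^k\times\Theta$ as follows. Given $z$, draw $b'_1,\dots,b'_k$ independently from $k^{-1}\sum_a\pi(b_a,\cdot)$, and draw $\theta'$ uniformly from $\Theta$.

Both $K_0(z)$ and $\tilde K(z)-K_0(z)$ are sums of at most $kP$ integrals of the form
\[
\int S'\cdot\Psi_0(b',G'(b'))\,\pi(b_a,db'),\qquad\norm{S'}\le3 .
\]
For $K_0(z)$ we can take $\norm{G'}\le3$, because $\pi(b,\{b\})\ge1/2$. For the difference, (C2) gives $\norm{G'}\le2\eta$. Now expand $\mathcal W_j(\tilde K,\dots,\tilde K)-\mathcal W_j(K_0,\dots,K_0)$ by multilinearity. Every term is an integral of expressions \eqref{atom} in which at least one $G'_a$ has norm at most $2\eta$. Apply \eqref{interp}, drawing the unused coordinates $b'_{j+1},\dots,b'_k$ as in $\mathsf P$. For $\eta\le1$ this yields a signed kernel $\mathsf T$ with
\begin{equation}\label{signed}
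\tilde\mu(z)-\mu_0(z)=\int\mu_0(z')\,\mathsf T(z,dz'),\qquad|\mathsf T|(z,\cdot)\le C\eta\,\mathsf P(z,\cdot).
\end{equation}
The component of order $0$ shows that $\mathsf T(z,\cdot)$ has total mass zero. Choose $\eta_0\le1$ with $C\eta_0\le1/2$, and set
\[
\nu_1=\sum_{i\ge0}2^{-i-1}\delta_{z_*}\mathsf P^i,\qquad\nu_0=\nu_1+\nu_1\mathsf T .
\]
Then $\nu_1=\frac12\delta_{z_*}+\frac12\nu_1\mathsf P$ and $|\nu_1\mathsf T|\le\frac12\nu_1\mathsf P$. So $\nu_0$ and $\nu_1$ are probability measures, and each gives mass at least $1/2$ to the plain block. By \eqref{signed},
\[
\int\mu_0\,d\nu_0=\int\tilde\mu\,d\nu_1 .
\]
By (C3), $\nu_1$ is invariant under the group acting simultaneously on $b_1,\dots,b_k$, and therefore $\int\tilde K\,d\nu_1=\int K_1\,d\nu_1$. By (C1), $\norm{\tilde K-K_1}\le2\zeta$. In particular, $K_0,K_1,\tilde K$ are all within $1/10$ of the identity.

\emph{Step 3: the priors.} Under hypothesis $\iota$, take $J=\lfloor N/m\rfloor$ independent blocks with parameters drawn from $\nu_\iota$. Add $N-Jm$ independent plain columns. Then multiply the data on the right by an independent Haar orthogonal matrix. Direct sums and rotations preserve the model, the row matrix and both assumptions. The claim about singular values holds because $\Omega^{1/2}$ has condition number below $2$.

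Arrange the data as an $n\times N$ matrix $X$. Its law is rotation invariant, so its conditional law given $XX^\top$ is the same under both hypotheses. It remains to compare the laws of $XX^\top$, which is a sum of independent contributions from the blocks and the extra columns. We may assume that $N$ is large.

Change the blocks from hypothesis $1$ to hypothesis $0$ one at a time. At each step, at least $(J-1)/2$ of the other blocks follow a common hypothesis $\iota$. Except with probability $e^{-cJ}$, at least $J/8$ of these are plain. They supply $N_0\ge cN$ independent $N(0,\Lambda_\iota)$ columns. Condition on the parameters of the other blocks and on all their remaining columns, as well as on the extra columns. Then multiply on the left by $\Lambda_\iota^{-1/2}$. This preserves equalities of Gram moments. It leaves the three covariances within $1/4$ of the identity, and those arising from $K_1$ and $\tilde K$ within $3\zeta$ of each other. By Lemma \ref{lem:gram}, one step costs at most
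\[
C\{\zeta T/N+(T/N)^{(k+1)/2}\}+e^{-cN}
\]
in total variation. Changing the extra columns costs $C(T/N)^{1/2}+e^{-cN}$, by the same argument and the lemma with $k=0$ and $\zeta=0$. Since $T/N\le N^{-\varepsilon}$ and $k\ge4/\varepsilon$, the total is at most $C(\zeta T+N^{-\varepsilon/2})$.
\end{proof}

\subsection*{\textit{Proof of Theorem \ref{thm:minimax}}}
Let $e_1,\dots,e_d$ be the standard basis of $\R^d$. Both lower bounds compare $A_0=0$ with $A_1=\delta e_1e_1^\top$. The traceless parts of these matrices are at distance at least $\delta/2$. If priors with these row matrices give marginal laws within $1/2$ in total variation, the usual two-point argument gives $\mathcal R(N,T)\ge\delta/8$.

\emph{The lower bound $c/\sqrt{NT}$.} Take $B=0$ before normalization, $\Sigma=I$ and $\delta=\beta/(2\sqrt{NT})$. The hypotheses differ in $N$ independent series, which are AR(1) with coefficient $\delta$ under one and white noise under the other. The Kullback--Leibler divergence is
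\[
\frac N2\Big\{\frac{T\delta^2}{1-\delta^2}+\log(1-\delta^2)\Big\}\le NT\delta^2\le\frac14,
\]
and Pinsker's inequality applies.

\emph{The lower bound in (i).} For bounded $N$ this follows from the previous bound, so assume that $N$ is large. Take $\ell=2$, and identify $x+\mathrm iy\in\mathbb C$ with $\left(\begin{smallmatrix}x&-y\\y&x\end{smallmatrix}\right)$. Put $r=\omega/2$ and
\[
\mathcal B=\{0\}\cup\{b:|b|=r\},\qquad b_*=0,\qquad\mathcal G=\{\diag(v)\otimes I_2:v\in\R^d\}.
\]
Let $P=1$ and $M_1=I$. Let $L\ge4$ be an integer and let $\delta\le r/(2L)$. The matrices $\Psi_0$ and $\Psi_1$ differ only in the first variable, where their blocks at lag $h$ are $v_1b^h$ and $v_1(b+\delta)^h$. Define $\tilde\Psi$ by using $v_1\gamma_b(h)$ there, with
\[
\gamma_b(h)=(b+\delta)^h-(1-\chi_h)\{(b+\delta)^h-b^h-\delta^h\},\qquad\chi_h=\min\{1,(2-h/L)_+\}.
\]
The correction vanishes for $h\le L$. For $h\ge1$, the expression in braces has modulus at most $(r+\delta)^h\le4^{-h}$. It is zero at $b=0$ and has mean zero over $|b|=r$. Thus (C1) holds with $\zeta=4^{-L}$, and the averaging condition in (C3) holds for the rotation group.

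We now verify (C2). For $|b|=r$, put $x=\delta/b$. Then $\gamma_b(h)-b^h=b^hc_h$, where
\[
c_h=\chi_h\{(1+x)^h-1\}+(1-\chi_h)x^h .
\]
Set $c_{-h}=\bar c_h$, noting that $c_0=0$, and define the real function $w_b(\phi)=\sum_{h\in\mathbb Z}c_he^{-\mathrm ih\phi}$. Then
\begin{equation}\label{rep}
\gamma_b(h)-b^h=\frac1{2\pi}\int_{-\pi}^{\pi}(be^{\mathrm i\phi})^h\,w_b(\phi)\,d\phi\qquad(h\ge0).
\end{equation}
For $0\le h\le2L+2$, the sequence $(1+x)^h-1$ and its first and second differences are bounded by $C\delta L$, $C\delta$ and $C\delta^2$ respectively. The first differences of $\chi$ are at most $1/L$ in modulus, and its absolute second differences sum to $2/L$. Also $\sum_{h>L}|x|^h\le C\delta$, and the second difference of $c$ at $0$ is at most $2|x|$ in modulus. Consequently
\[
\sum_{h\in\mathbb Z}|c_h|\le C\delta L^2,\qquad\sum_{h\in\mathbb Z}|c_{h+1}-2c_h+c_{h-1}|\le C\delta .
\]
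Summing by parts twice gives $|w_b(\phi)|\le C\delta\min(L^2,\phi^{-2})$. Let $\lambda$ be the probability density on $[-\pi,\pi]$ proportional to $\min(L^2,\phi^{-2})$. Its normalizing integral is at most $4L$, so $|w_b|\le C\delta L\,\lambda$. Let the kernel $\pi(b,\cdot)$ stay at $b$ with probability $1/2$, and otherwise move to $be^{\mathrm i\phi}$ with $\phi\sim\lambda$.

For $b=0$ we have $\gamma_0(h)=\delta^h$. Identity \eqref{rep} then holds with $re^{\mathrm i\phi}$ in place of $be^{\mathrm i\phi}$, and with $w_0(\phi)=\sum_{h\ne0}(\delta/r)^{|h|}e^{-\mathrm ih\phi}$, which is bounded by $4\delta/r$. Let $\pi(0,\cdot)$ stay at $0$ with probability $1/2$, and otherwise move to a uniform point of the circle.

This kernel commutes with rotations, so (C3) holds. By \eqref{rep}, (C2) holds with $G'_1$ a real multiple of $v_1e_1e_1^\top\otimes I_2$ and with $\eta\le C\delta L$. Choose $L=\lceil C_1\log T\rceil$ with $C_1$ large, and $\delta=c_1/L$ with $c_1$ small. Proposition \ref{prop} bounds the total variation distance by $C(4^{-L}T+N^{-\varepsilon/2})\le1/2$. Hence $\mathcal R(N,T)\ge c/\log T$.

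\emph{The upper bound in (i).} This follows from Theorem \ref{thm:up}, since the error of Algorithm \ref{algo} never exceeds $6\kappa$.

\emph{The upper bound in (ii).} We may assume that $T$ is large. Let $J=\lceil2(1+\varepsilon)/\varepsilon\rceil$ and $n_2=\lfloor(T-1)/(J+1)\rfloor$, so that $n_2\ge dN$. For $0\le j\le J$, put
\[
\mathcal I_j=\{jn_2+1,\dots,(j+1)n_2\},\qquad\hat\Gamma_j=\frac1{n_2}\sum_{t\in\mathcal I_j}y_ty_t^\top .
\]
For a unit vector $u$, the Gaussian vector $(u^\top y_t)_{t\in\mathcal I_j}$ has covariance at most $CI$. Bernstein's inequality for its squared norm, and a union bound over a $1/4$-net, give
\begin{equation}\label{cov}
\big(\E\norm{\hat\Gamma_j-\Gamma}^p\big)^{1/p}\le C_p\sqrt{N/T}\qquad\text{for each fixed }p\ge1 .
\end{equation}
Let $M=\hat\Gamma_0^{-1}$ if $\hat\Gamma_0\succeq I/(2\kappa)$, and let $M=0$ otherwise. Starting from $\hat\Phi_{J+1}=0$, process the batches in reverse time order:
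\[
\hat\Phi_j=\hat\Phi_{j+1}+\frac1{n_2}\sum_{t\in\mathcal I_j}(y_{t+1}-\hat\Phi_{j+1}y_t)\,y_t^\top M,\qquad j=J,\dots,1 .
\]
Estimate $A$ by the traceless part of $\tau(\hat\Phi_1)$. As $A$ is the traceless part of $\tau(\Phi)$, it suffices to bound $\tau(\hat\Phi_1-\Phi)$. With $R_j=I-\hat\Gamma_jM$ and $\Pi_j=MR_{j-1}\cdots R_1$,
\[
\hat\Phi_1-\Phi=-\Phi R_J\cdots R_1+\sum_{j=1}^J\frac1{n_2}\sum_{t\in\mathcal I_j}\xi_{t+1}y_t^\top\Pi_j .
\]
In both cases of the definition of $M$, we have $\norm{R_j}\le2\kappa(\norm{\hat\Gamma_0-\Gamma}+\norm{\hat\Gamma_j-\Gamma})$. By \eqref{cov} and H\"older's inequality, the first term has expected norm at most
\[
C(N/T)^{J/2}\le C/T\le C/\sqrt{NT}.
\]

Each entry of $\tau(X)$ equals $\tr(XV)$ for a fixed $V$ with $\norm V_F^2=1/N$. The $j$th batch contributes $n_2^{-1}\sum_{t\in\mathcal I_j}y_t^\top\Pi_jV\xi_{t+1}$ to that entry. The matrix $\Pi_j$ depends only on observations before batch $j$, so this is a sum of martingale differences. Its second moment is at most
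\[
\frac{\kappa}{n_2}\,\E\tr(V^\top\Pi_j^\top\hat\Gamma_j\Pi_jV)\le\frac{\kappa}{n_2N}\,\E\big[\norm{\hat\Gamma_j}\,\norm{\Pi_j}^2\big]\le\frac C{NT}.
\]
Summing over the $J$ batches and the $d^2$ entries completes the proof. \qed

\subsection*{\textit{Proof of Theorem \ref{thm:bil}}}
Take $\ell=4$ and $r=\omega$. Let $\mathcal G$ be the space of all symmetric $4d\times4d$ matrices. Put
\[
b_*=rI_4,\qquad b_\circ=r\diag(1,1,-1,-1),\qquad\mathcal B=\{b_*,b_\circ\},
\]
and let $\pi(b,\cdot)$ be uniform on $\mathcal B$. Let $A_0=I-2e_1e_1^\top$ and $A_1=I-2uu^\top$, where $u=e_1\cos\delta+e_2\sin\delta$. We take $\tilde\Psi=\Psi_1$, so that (C1) holds with $\zeta=0$ and (C3) holds with the trivial group.

Under both hypotheses, $(A_\iota\otimes b)^2=r^2I$. Hence the block of $\Psi_1(b,G)-\Psi_0(b,G)$ at lag $h$ is
\begin{equation}\label{odd}
r^h\{1-(-1)^h\}X,\qquad X=\frac1{2r}\{(A_1-A_0)\otimes b\}G,\qquad\norm X\le C\delta\norm G .
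\end{equation}
By linearity, it suffices to represent \eqref{odd} when $X=xy^\top$, where $x=e_i\otimes f_p$, $y=e_j\otimes f_q$, and $f_1,\dots,f_4$ is the standard basis of $\R^4$.

Fix $\sigma\in\{1,-1\}$. The matrix $A_0$ is diagonal with entries $\pm1$, and each eigenvalue of $b_\circ$ is double. So there are distinct indices $p',q'$ such that $x'=e_i\otimes f_{p'}$ and $y'=e_j\otimes f_{q'}$ are eigenvectors of $A_0\otimes b_\circ$, with eigenvalues $\sigma r$ and $r$ respectively. Put
\[
M=f_pf_{p'}^\top+f_qf_{q'}^\top,\qquad G'=x'y'^\top+y'x'^\top .
\]
Then $\norm M\le2$, and the block of $M\cdot\Psi_0(b_\circ,G')$ at lag $h$ is $r^h(\sigma^hxy^\top+yx^\top)$. Subtracting the case $\sigma=-1$ from the case $\sigma=1$ gives \eqref{odd} with $X=xy^\top$.

Only finitely many matrices $M$ occur, so (C2) holds with $\eta\le C\delta$, for every $T$. Fix $\delta\in(0,1)$ so small that $\eta\le\eta_0$. Then $A_0\ne\pm A_1$, and neither matrix depends on $N$ or $T$. Proposition \ref{prop} gives priors on $\mathcal H_0$ and $\mathcal H_1$ whose marginal laws are within $CN^{-\varepsilon/2}$ in total variation. The two error probabilities of any test, averaged over these priors, therefore sum to at least $1-CN^{-\varepsilon/2}$. \qed

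\end{document}
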